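\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{remark}[proposition]{Remark}

\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\eI}{\mathbb{I}}
\newcommand{\CE}{\mathcal{E}}
\newcommand{\CR}{\mathcal{R}}
\newcommand{\CM}{\mathcal{M}}
\newcommand{\CL}{\mathcal{L}}
\newcommand{\bN}{\bar N}
\newcommand{\cnt}{\mathsf{N}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\rank}{rank}

\title{The limits of kernel shape renormalization: sharp risk bounds for Bayesian deep linear networks with multiple outputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
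A finite-width Bayesian deep linear network with several outputs can reshape its kernel in response to the labels. We determine how much accuracy this can buy when the outputs share $r$ features and the inputs are whitened. We prove: (i) a non-asymptotic lower bound on the worst-case error of the posterior mean, valid for every depth, every prior variance and all widths larger than the number of outputs; (ii) an upper bound that matches it within a universal constant, under mild conditions on the widths; (iii) that the lower bound is evaded in the mean-field regime. Both bounds are given by a scalar variational formula built from the large deviation rate function of the Wishart mixing measure. With $D$ inputs and $D$ outputs, the best network with a fixed number $L$ of hidden layers misses the minimax rate by a factor of order $(D/r)^{1/(2L+1)}$. Depth of order $\log^2(D/r)$ is necessary and sufficient to close this gap.
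\end{abstract}

\section{Introduction}

When several tasks depend on the same few directions of the input, a learner can pool the tasks to find those directions. This is one of the simplest forms of feature learning. A Bayesian network in the lazy infinite-width limit cannot do it, because it is a Gaussian process with independent outputs.

At finite width the outputs are coupled. For fully-connected deep linear networks (FC-DLNs) with $D$ outputs and widths larger than $D$, \citet{BGIPR} describe the coupling exactly. The prior is a mixture of Gaussian processes, in which the kernel is tensored with a random $D\times D$ matrix built from one Wishart factor per hidden layer. The labels change the law of this matrix, a mechanism known as kernel shape renormalization \citep{LS,Pacelli}. The same work obtains the large deviation rate function of the Wishart factors.

These formulas show that the kernel depends on the data. They leave open how far the resulting predictor can improve on the Gaussian process. There is a natural yardstick. With $n\ge D$ inputs and a teacher of rank $r$, the worst-case squared error of the Gaussian process is of order $nD$ in units of the noise, whereas the best possible error is of order $rn$. Here we locate the FC-DLN between these two values, as a function of its depth and of all its widths.

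\subsection{Informal statement of the results}

\emph{Take-home message 1: The Wishart rate function sets a limit on feature learning, and this limit is attained.}

Let $\Lambda(v)$ be the large deviation cost of amplifying one direction of the kernel by a factor $v$. Whatever the prior variances, the worst-case error is at least a constant times
\[
rn+\min_{v\ge1}\{nD/v^2+r\Lambda(v)\}
\]
(\textbf{Proposition~\ref{lower}}). A suitable variance achieves this order (\textbf{Proposition~\ref{upper}}).

\medskip
\emph{Take-home message 2: Every fixed depth is polynomially suboptimal, and the critical depth is a squared logarithm.}

For $n=D$ and one shared feature, the best error is of order $D^{4/3}$ with one hidden layer, $D^{6/5}$ with two, and $D^{1+1/(2L+1)}$ with $L$. Logarithmic depth still loses a factor $\log D$. The optimal order $D$ is first reached at depth of order $\log^2D$ (\textbf{Proposition~\ref{rates}}).

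\medskip
\emph{Take-home message 3: The mean-field regime is polynomially more accurate than exact Bayesian inference at fixed depth.}

In the feature learning infinite-width limit, one hidden layer achieves error of order $rn$ for all ranks at once (\textbf{Proposition~\ref{mf}}).

\subsection{Related work}

Our starting point is the Wishart representation of \citet{BGIPR}. \citet{ZP} had earlier written the posterior of a DLN as a matrix scale mixture, and observed that at zero temperature its mean is the minimum-norm interpolant. Any gain in the mean predictor therefore has to be sought at positive temperature. For one output and no noise, \citet{HZ} showed that large depth improves the Bayesian evidence. Limits of large depth and width are studied in \citet{BLR} and \citet{HJ}, and large deviations of Bayesian networks in \citet{PTZ}. None of these works bounds the worst-case error for low-rank teachers.

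On the statistical side, the minimax rate $rn$ is classical and is attained by nuclear norm methods \citep{CP}. Bayesian estimators with hierarchical low-rank priors attain it up to logarithms \citep{Alquier}. For linear networks with a fixed prior, the Bayesian error is known asymptotically when the sample size diverges at fixed dimension and fixed teacher \citep{AW,Aoyagi}. Our bounds are uniform in the dimensions, and allow the prior to be tuned to all of them.

The closest lower bounds that we know are the following two. \citet{CSV} showed that the Laplace prior gives a suboptimal posterior for sparse vectors, because a single scale cannot both suppress the noise and preserve the signal. We use the same dichotomy. Their bound concerns the spread of a product posterior, whereas ours concerns the posterior mean under a dependent matrix prior. \citet{CW} proved that a Gaussian network prior of fixed depth is not exactly minimax for unstructured normal means, because it overshrinks large signals. To our knowledge, the dependence of the low-rank risk on depth and width has not been determined before.

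\subsection{Kernel renormalization with a single prior scale}

The following heuristic explains the formula. Let $t\ll1$ be the ratio between the prior variance of the network and the variance of the noise. On pure noise the network behaves like its Gaussian process limit and returns $t$ times the data, with error $nDt^2$. To fit a direction of the teacher, it must amplify the kernel in that direction by a factor $v=1/t$. The likelihood pays for this only if the squared singular value exceeds $\Lambda(v)$. Weaker directions are ignored, with total error $r\Lambda(v)$. The best $t$ balances the two errors.

A saddle-point evaluation cannot justify this picture, because the order parameter is a $D\times D$ matrix and $D$ may be comparable to the widths. The proofs, collected in Appendix~\ref{app}, are non-asymptotic.

\begin{table}[h]
\centering
\begin{tabular}{c|l}
$n=N_0$, $D$, $r$ & input dimension, output dimension, rank of the teacher\\
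$N_1,\dots,N_L$ & widths of the hidden layers\\
$\bN=(\sum_{\ell=1}^L1/N_\ell)^{-1}$ & effective width\\
$\tau=D/\bN$, $\tau_+=\max(1,\tau)$ & effective depth\\
$t$ & prior variance in units of the noise\\
$\|\cdot\|$, $\|\cdot\|_\op$ & Frobenius norm, operator norm\\
$c$, $C$ & positive universal constants, which may change from line to line
\end{tabular}
\caption{Notation}
\end{table}

\section{Problem setting}

Throughout, $1\le r\le D\le n$ and $N_\ell>D$ for $\ell=1,\dots,L$. The last condition is the one under which \citet{BGIPR} derive their representation. We write $a\asymp b$ if $cb\le a\le Cb$.

\subsection{Network and teacher}

The FC-DLN computes $\mathbf x\mapsto F\mathbf x$, where
\[
F=\frac{W^{(L)}}{\sqrt{N_L}}\cdots\frac{W^{(0)}}{\sqrt{N_0}},\qquad W^{(\ell)}\in\mathbb R^{N_{\ell+1}\times N_\ell},\qquad N_{L+1}=D .
\]
Under the prior the weights are independent, with $W^{(\ell)}_{ij}\sim\mathcal N(0,\lambda_\ell^{-1})$. We set $\lambda^*=\lambda_0\cdots\lambda_L$. The inputs $X=[\mathbf x^1,\dots,\mathbf x^P]$ are whitened, that is $XX^\top=P\,\eI_n$. The labels are $\mathbf y^\mu=F_*\mathbf x^\mu+\boldsymbol\epsilon^\mu$, with independent noise $\boldsymbol\epsilon^\mu\sim\mathcal N(0,\beta^{-1}\eI_D)$.

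\subsection{Bayesian setting and worst-case risk}

We use the Gaussian likelihood with the true value of $\beta$, and write $\av{\cdot}$ for posterior averages. Put
\[
W=\sqrt{\beta P}\,F,\qquad W_*=\sqrt{\beta P}\,F_*,\qquad Y=\sqrt{\beta/P}\,[\mathbf y^1,\dots,\mathbf y^P]X^\top,\qquad t=\frac{\beta P}{n\lambda^*}.
\]
Then $Y=W_*+Z$, where $Z$ is a standard Gaussian $D\times n$ matrix, and the likelihood is proportional to $e^{-\|W-Y\|^2/2}$. In terms of independent standard Gaussian matrices $G_\ell$,
\[
W=\sqrt t\,A_1G_0,\qquad A_\ell=\frac{G_L}{\sqrt{N_L}}\cdots\frac{G_\ell}{\sqrt{N_\ell}},\qquad A_{L+1}=\eI_D .
\]
The matrix that renormalizes the kernel is $Q=tA_1A_1^\top$. Set $R=(\eI+Q)^{-1}$ and $B=\eI-R$. Integrating out $G_0$ shows that the posterior of $Q$ is its prior reweighted by
\begin{equation}\label{lik}
\CL_Y(Q)=\det(R)^{n/2}\,e^{\frac12\tr(BYY^\top)} .
\end{equation}
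Given $Q$ and $Y$, the matrix $W$ is Gaussian with mean $BY$, and its columns are independent with covariance $B$. The posterior mean and its risk are therefore
\[
\hat W=\av{B}Y,\qquad \CE_t(W_*)=\E\|\hat W-W_*\|^2 .
\]
The excess test error on an isotropic input equals $\CE_t(W_*)/(\beta P)$. We take the worst case over
\[
\CM_r=\{W_*:\ \rank W_*\le r,\ \|W_*\|_\op^2\le nD/r\}.
\]
In this class the total signal $\|W_*\|^2$ can be as large as the expected total noise $nD$.

\section{Results}

\subsection{A lower bound for every architecture, and its sharpness}

Let $\psi(u)=u-1-\log u$. For $v>0$ define
\[
\Lambda(v)=\min\Big\{\sum_{\ell=1}^LN_\ell\,\psi(u_\ell):\ u_\ell\ge1,\ \prod_{\ell=1}^Lu_\ell\ge v\Big\}.
\]
For equal widths $N$ and $v\ge1$ one has $\Lambda(v)=NL\,\psi(v^{1/L})$. This is $2N$ times the one-output rate function $I^*$ of \citet[Section 3.3]{BGIPR}. Set
\begin{equation}\label{rate}
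\CR=rn+\min_{v\ge1}\Big\{\frac{nD}{v^2}+r\Lambda(v)\Big\}.
\end{equation}

\begin{proposition}\label{lower}
{\bf(lower bound on the risk of FC-DLNs)} For every depth $L\ge1$, all widths $N_\ell>D$ and every $t>0$,
\[
\sup_{W_*\in\CM_r}\CE_t(W_*)\ge c\,\CR .
\]
\end{proposition}

\begin{proposition}\label{upper}
{\bf(matching upper bound)} If $N_\ell\ge4D$ for all $\ell$ and $\sum_{\ell=1}^L r/N_\ell\le1$, then there is $t>0$ such that
\[
\sup_{W_*\in\CM_r}\CE_t(W_*)\le C\,\CR .
\]
\end{proposition}

\begin{remark}
In Proposition~\ref{lower} the architecture and the variances may be chosen with knowledge of $r$, $\beta$ and $P$. The bound also holds for the error of a posterior sample, by Jensen's inequality, and for the larger class of all teachers of rank at most $r$. When $\tau\le\log(eD/r)$ and $\CR<nD/4$, the proof of Proposition~\ref{upper} covers this larger class too.
\end{remark}

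\subsection{Explicit rates and the critical depth}

\begin{proposition}\label{rates}
{\bf(dependence on depth and width)}
\begin{enumerate}[label=(\roman*)]
\item For equal widths $N\ge4D$, with constants that depend only on $L$,
\[
\inf_t\sup_{\CM_r}\CE_t\asymp\min\Big\{nD,\ rn+(rN)^{\frac{2L}{2L+1}}(nD)^{\frac1{2L+1}}\Big\}.
\]
\item Let $n=D$, and let $\CE^*_L$ be the infimum of $\sup_{\CM_r}\CE_t$ over $t$ and over all widths larger than $D$. For $1\le L\le4D/r$, with universal constants,
\begin{equation}\label{depthlaw}
\CE_L^*\asymp rD\,\Big[1+L\,\psi\big((D/r)^{\frac1{2L+1}}\big)\Big].
\end{equation}
The lower bound in \eqref{depthlaw} holds for every $L$.
\item Take $L=4\lceil\log^2(eD)\rceil$ layers of width $4D$. There is a single $t$ such that $\sup_{\CM_r}\CE_t\le Crn$ for all $r\le4D/L$.
\end{enumerate}
\end{proposition}

Formula \eqref{depthlaw} contains three regimes:
\[
\frac{\CE^*_L}{rD}\asymp
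\begin{cases}
L\,(D/r)^{1/(2L+1)} & \text{if } L\le\log(D/r),\\
\log^2(D/r)/L & \text{if } \log(D/r)\le L\le\log^2(D/r),\\
1 & \text{if } \log^2(D/r)\le L\le4D/r.
\end{cases}
\]

\subsection{Comparison with the feature learning infinite-width regime}

In the mean-field parametrization of \citet[Section 3.3]{BGIPR}, the output is divided by $\sqrt N$ and the likelihood has inverse temperature $N\beta'$. We treat $\beta'$ as a tuning parameter, and keep the law of the labels as before.

\begin{proposition}\label{mf}
{\bf(one mean-field layer is rate optimal)} Let $L=1$ and $\beta'=\beta D/(32n)$, and choose $\lambda^*$ so that $\beta'P/(n\lambda^*)=1/D$. As $N\to\infty$, the posterior mean of $W/\sqrt N$ converges to an estimator $\hat W^\circ$. For every $r$ and every $W_*$ of rank at most $r$,
\[
\E\|\hat W^\circ-W_*\|^2\le Crn .
\]
\end{proposition}

\section{Discussion and conclusions}

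\subsection{The roles of width, depth and temperature}

At fixed depth, kernel shape renormalization improves the order of the Gaussian process error exactly when $N\ll nD/r$. For $n=D$, no width above $D$ gives the minimax rate until the depth reaches order $\log^2(D/r)$. The square comes from the quadratic minimum of the Wishart rate function: an amplification $v$ spread over many layers costs about $N\log^2v/(2L)$.

\citet{BGIPR} point out a qualitative resemblance between the proportional regime and the mean-field limit. Propositions~\ref{lower} and~\ref{mf} separate the two quantitatively. For $n=D$ and $r=L=1$, the optimally tuned errors are of order $D^{4/3}$ and $D$ respectively. The mean-field posterior is colder than the true noise, and acts much like a nuclear norm penalty. This gives a cold posterior effect \citep{Wenzel} of polynomial size, in a model where the noise is correctly specified.

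\subsection{Scope of the bounds}

We have assumed whitened inputs and independent Gaussian weights with deterministic variances. Hierarchical priors are not covered. Neither are bottlenecks of width at most $D$, which can impose the rank by hand. Sharpness is proved only for $N_\ell\ge4D$ and $\sum_\ell r/N_\ell\le1$. The first restriction does not affect \eqref{depthlaw}, since multiplying the widths by four changes $\CR$ by at most that factor.

\appendix
\section{Proofs}\label{app}

\subsection{Preliminary facts}

For a symmetric matrix $S$, let $\cnt_S(x)$ be the number of its eigenvalues that are at least $x$, and let $S_{[r]}$ be its upper left $r\times r$ block.

\begin{enumerate}[label=(P\arabic*)]
\item\label{Pnorm} \emph{Norm of the noise} \citep{DS}. One has $\PP(\|Z\|_\op>2\sqrt n+s)\le e^{-s^2/2}$. Hence $\PP(\|Z\|_\op^2>16n)\le e^{-2n}$ and $\E\|Z\|_\op^4\le Cn^2$.

\item\label{Ptri} \emph{Triangular form.} Rotate the hidden layers one at a time, starting from the last, so that the first $r$ rows of each $G_\ell$, $\ell\ge1$, become lower triangular. This leaves $Q$ and $W$ unchanged, and replaces the layers by
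\[
\frac{G_\ell}{\sqrt{N_\ell}}=\begin{pmatrix}T_\ell&0\\K_\ell&H_\ell\end{pmatrix},\qquad G_0=\begin{pmatrix}G'\\G''\end{pmatrix}.
\]
All entries are independent. The $r\times r$ lower triangular matrix $T_\ell$ has $N_\ell T_{\ell,ii}^2\sim\chi^2_{N_\ell-i+1}$. Its subdiagonal entries and the entries of $K_\ell,H_\ell$ are $\mathcal N(0,1/N_\ell)$, and $G_0$ is standard. Write $T=T_L\cdots T_1$ and $A''_\ell=H_L\cdots H_\ell$, with $A''_{L+1}=\eI$. Then
\begin{equation}\label{block}
A_1=\begin{pmatrix}T&0\\M&A_1''\end{pmatrix},\qquad M=\sum_\ell A''_{\ell+1}K_\ell T_{\ell-1}\cdots T_1,\qquad Q=JJ^\top+(0\oplus Q''),
\end{equation}
where $J=\sqrt t\binom TM$ has $r$ columns and $Q''=tA_1''A_1''^\top$. With $D$ in place of $r$ we obtain the \emph{full triangular form} $Q=tTT^\top$, $W=\sqrt t\,TG'$, which is the representation of \citet[Section 3.1]{BGIPR}.

\item\label{Pspec} \emph{Spectral form of the predictor.} For $x\in[0,\infty)^D$ let
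\[
h(x)=-2\log\E\Big[\det(R)^{n/2}e^{-\frac12\sum_ix_iR_{ii}}\Big],
\]
the expectation being over the prior. This function is concave. It is also symmetric, because the law of $Q$ is invariant under orthogonal conjugation. Let $\sigma_1\ge\dots\ge\sigma_D$ be the singular values of $Y$, and put $x_i=\sigma_i^2$. Then $e^{-h(x)/2}$ is the prior mean of $e^{-\|W-Y\|^2/2}$. By invariance under sign changes, $\av B$ is diagonal in the left singular basis of $Y$, with entries $\eta_i=1-\partial_ih(x)\in[0,1]$. Concavity and symmetry give $\eta_1\ge\dots\ge\eta_D$. We write $b_i=(1-\eta_i)\sigma_i$ for the amount by which $\sigma_i$ is shrunk.

\item\label{Pgibbs} \emph{Change of measure.} For probability measures $\pi$ and $\mu$,
\[
-2\log\E_\pi e^{-\mathcal H/2}\le\E_\mu\mathcal H+2\KL(\mu\|\pi).
\]
We say that $z\sim\chi^2_d/N$ is \emph{raised to level $u$} if its law is replaced by that of $u\chi^2_d/d$. This costs $2\KL=d\,\psi(uN/d)$. If $N\ge4D$ and $d>N-D$, the raised variable has $\E z=u$ and $\E z^{-1}\le(1+4/N)/u$.

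\item\label{Pacg} \emph{Normalization of the matrix angular Gaussian law} \citep{Chikuse}. If $R$ is a fixed positive definite $D\times D$ matrix and $O$ is Haar orthogonal, then $\E\det\big((ORO^\top)_{[r]}\big)^{-D/2}=\det(R)^{-r/2}$.
\end{enumerate}

\begin{lemma}\label{Lam}
The function $\Lambda$ is continuous and nondecreasing, and has the following properties.
\begin{enumerate}[label=(\alph*)]
\item $\frac12\bN\log^2v\le\Lambda(v)\le\bN v$ for $v\ge1$.
\item If $u\ge1$ and $0\le\log w\le K$, then $\psi(uw)\le C_K(\psi(u)+\log^2w)$. If $v>0$ and $0\le\log w\le K\tau_+$, then $\Lambda(vw)\le C_K(\Lambda(v)+\bN\log^2w)$.
\item $\Lambda(qv)\le7q\Lambda(v)$ for $v\ge2$ and $q\ge1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Monotonicity is clear, and continuity follows from convexity in $\log v$. Note that $\psi(e^y)=\sum_{k\ge2}y^k/k!$. The numbers $\vartheta_\ell=\bN/N_\ell$ sum to one, and satisfy $\vartheta_\ell\le1/\tau_+$ and $\sum_\ell N_\ell\vartheta_\ell^2=\bN$.

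(a) For the lower bound use $\psi(e^y)\ge y^2/2$ and Cauchy--Schwarz. For the upper bound take $u_\ell=v^{\vartheta_\ell}$ and use $\psi(v^\vartheta)\le\vartheta^2\psi(v)$.

(b) We have $\psi(uw)=\psi(u)+\psi(w)+(u-1)(w-1)$. The last term is at most $(u-1)^2+(w-1)^2$, which suffices for $u\le2$, and it is at most $7e^K\psi(u)$ for $u\ge2$. For the second claim, multiply the optimal $u_\ell$ by $w^{\vartheta_\ell}$.

(c) The power series shows that $\log\psi(e^y)$ is convex in $\log y$. So for $\alpha\ge1$ the ratio $\psi(u^\alpha)/\psi(u)$ increases with $u>1$. Raise the optimal $u_\ell\le v$ to the power $\alpha$ for which $v^\alpha=qv$. This gives $\Lambda(qv)/\Lambda(v)\le\psi(qv)/\psi(v)\le7q$.
\end{proof}

The next lemma is a non-asymptotic large deviation upper bound. It follows the volume of a frame through the product, as in \citet{Newman}.

\begin{lemma}\label{tail}
Let $A=H_L\cdots H_1$ be a product of random matrices, where $A$ has at most $D$ rows and $H_\ell$ has at most $N_\ell$ columns. Assume that, given $H_L,\dots,H_{\ell+1}$, the law of $H_\ell$ is a mixture of centred Gaussians with covariance at most $\eI/N_\ell$. Then for $v>1$ and $k\ge1$,
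\[
\PP\big(\cnt_{AA^\top}(4v)\ge k\big)\le e^{2kD-k\Lambda(v)/2}.
\]
\end{lemma}

\begin{proof}
We may assume that all dimensions are at least $k$. The orthonormal $k$-frames have a $\frac12$-net in operator norm with at most $5^{kD}\le e^{2kD}$ elements. On the event in question, a net point $V$ close to the top $k$ eigenvectors satisfies $V^\top AA^\top V\succeq v\eI$.

Fix $V$ and set $V_{L+1}=V$. Factor $H_\ell^\top V_{\ell+1}=V_\ell M_\ell$, with $V_\ell$ an orthonormal $k$-frame, and put $\xi_\ell=\|M_\ell\|^2/k$. Then
\[
\det(V^\top AA^\top V)=\prod_\ell\det(M_\ell)^2\le\prod_\ell\xi_\ell^k .
\]
Choose $s>0$ so that the numbers $u_\ell=1+s/N_\ell$ have product $v$. If $\prod_\ell\xi_\ell\ge v$, then $\sum_\ell(\xi_\ell/u_\ell-1)\ge0$. Moreover,
\[
\E\big[e^{\frac{ks}2(\xi_\ell/u_\ell-1)}\,\big|\,H_L,\dots,H_{\ell+1}\big]\le\Big(1-\frac s{N_\ell u_\ell}\Big)^{-kN_\ell/2}e^{-ks/2}=e^{-kN_\ell\psi(u_\ell)/2}.
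\]
Markov's inequality and a union bound over the net finish the proof.
\end{proof}

\subsection{Proof of the lower bound}

The first lemma shows that a large prior variance fits the noise.

\begin{lemma}\label{null}
If $\bN\ge168$, then $\CE_t(0)\ge c\,nD\,\tau_+^{-2}\min(t,1,\bN/n)^2$.
\end{lemma}

\begin{proof}
{\bf Step 1.} Let $S\succeq0$ and $\Xi\preceq\eI$ be symmetric. We claim that
\begin{equation}\label{taylor}
\tr\big(\eI+S^{1/2}(\eI-\Xi)S^{1/2}\big)^{-1}\le\tr(\eI+S)^{-1}+\tr\big(S(\eI+S)^{-2}\Xi\big)+4\|\Xi\|^2 .
\end{equation}
Split $\Xi=\Xi_1+\Xi_2$, where $\Xi_2\succeq0$ carries the eigenvalues above $\frac12$. Removing $\Xi_2$ lowers the left side by at most $\rank\Xi_2\le4\|\Xi_2\|^2$. Put $\Gamma=S^{1/2}(\eI+S)^{-1/2}$. What remains is $\tr[(\eI+S)^{-1}(\eI-\Gamma\Xi_1\Gamma)^{-1}]$. The claim now follows from $(1-y)^{-1}\le1+y+2y^2$ for $y\le\frac12$.

{\bf Step 2.} Fix $Y$, and let $k=\min(D,\lfloor\bN/168\rfloor)\ge cD/\tau_+$. Put $S_\ell=(A_\ell A_\ell^\top)_{[k]}$ and $\Psi_\ell=\tr(\eI+S_\ell)^{-1}$, so that $\Psi_{L+1}=k/2$.

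Fix $1\le\ell\le L$ and condition the posterior on all layers except $G_\ell$. Write $\E'$ for the conditional mean. Since $W=\mathcal JG_\ell$ for a linear map $\mathcal J$, the matrix $G_\ell$ is Gaussian with some mean $m$ and covariance $\Sigma=(\eI+\mathcal J^*\mathcal J)^{-1}$. Also
\[
\tr(\eI-\Sigma)=\tr(\mathcal J\Sigma\mathcal J^*)\le\E'\|W\|^2 .
\]
Write the first $k$ rows of $A_{\ell+1}$ as $S_{\ell+1}^{1/2}V^\top$, with $V$ an orthonormal $k$-frame. Choose an orthonormal $(N_\ell-k)$-frame $U$ with $V^\top mU=0$. Then $\tilde G=V^\top G_\ell U$ is a centred Gaussian matrix with covariance at most $\eI$. Put $\Xi=\eI-\tilde G\tilde G^\top/N_\ell$. We have
\[
S_\ell\succeq S_{\ell+1}^{1/2}(\eI-\Xi)S_{\ell+1}^{1/2},\qquad0\preceq\E'\Xi\preceq\eI,\qquad\tr\E'\Xi\le\frac{k^2+\E'\|W\|^2}{N_\ell}.
\]
By the Gaussian Poincar\'e inequality each entry of $\Xi$ has variance at most $4/N_\ell$. Hence $\E'\|\Xi\|^2\le\tr\E'\Xi+4k^2/N_\ell$. Apply \eqref{taylor}, average over the posterior and sum over $\ell$:
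\[
\av{\Psi_1}\le\frac k2+\frac{21k^2+5\av{\|W\|^2}}{\bN}\le\frac{5k}8+\frac{5\av{\|W\|^2}}{\bN}.
\]

{\bf Step 3.} Suppose that $\|Y\|_\op^2\le16n$. Then $\av{\|W\|^2}=\av{\|BY\|^2+n\tr B}\le17n\tr\av B$. If $\av{\|W\|^2}\ge k\bN/40$, this gives $\tr\av B\ge ck\bN/n$. Otherwise $\av{\Psi_1}\le3k/4$, while interlacing gives $\tr B\ge\min(t,1)(k-\Psi_1)$. In both cases
\[
\tr\av B\ge ck\min(t,1,\bN/n).
\]
The $\eta_i$ and the $\sigma_i$ are ordered alike by \ref{Pspec}. Chebyshev's sum inequality and Cauchy--Schwarz then give $\|\hat W\|^2=\sum_i\eta_i^2\sigma_i^2\ge(\tr\av B)^2\|Y\|^2/D^2$. Take $Y=Z$. By \ref{Pnorm}, $\E[\|Z\|^2;\|Z\|_\op^2\le16n]\ge nD(1-\sqrt3e^{-n})\ge nD/3$, and the lemma follows.
\end{proof}

The second lemma shows that a small prior variance misses the teacher.

\begin{lemma}\label{spike}
Let $v=1/(192t)$ and $16n\le\sigma^2\le\Lambda(v)/384$. Let $W_*$ have its first $r<D$ diagonal entries equal to $\sigma$, and all other entries zero. Then $\CE_t(W_*)\ge r\sigma^2/8$.
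\end{lemma}

\begin{proof}
The hypothesis forces $v>1$, so $t<1$. By Lemma~\ref{Lam}(a) it also gives $nt\le\bN$. We use \ref{Ptri}. The last $D-r$ rows of $Y$ form a pure noise matrix $Z_2$. Let $\av\cdot''$ be the average over $H=(H_\ell)_\ell$ under the prior reweighted by $\CL_{Z_2}(Q'')$. Put
\[
S_\ell=A''_\ell A_\ell''^\top,\qquad\vartheta_\ell=\bN/N_\ell,\qquad\Phi=\log\det\Big(\eI+\sum_\ell\vartheta_\ell S_{\ell+1}\Big).
\]

{\bf Step 1.} We show that every event $\mathcal A$ depending only on $T$ satisfies
\begin{equation}\label{decouple}
\av{1_{\mathcal A}}\le\PP(\mathcal A)\exp\Big\{\frac r2\big(\|Y\|_\op^2+n+\av\Phi''\big)\Big\}.
\end{equation}
By \eqref{block}, passing from $0\oplus Q''$ to $Q$ adds to $B$ a positive semidefinite matrix of rank at most $r$ and norm at most one. It multiplies $\det(\eI+Q)$ by a factor in $[1,e^{\|J\|^2}]$. Thus
\[
e^{-n\|J\|^2/2}\le\CL_Y(Q)/\CL_{Z_2}(Q'')\le e^{r\|Y\|_\op^2/2}.
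\]
Given $H$ and the $T_\ell$, the matrix $M$ is centred Gaussian with covariance $\sum_\ell N_\ell^{-1}\Gamma_\ell\otimes S_{\ell+1}$. Here $\Gamma_\ell=(T_{\ell-1}\cdots T_1)^\top T_{\ell-1}\cdots T_1$ has expected trace $r$, and likewise $\E\|T\|^2=r$. Jensen's inequality over the $T_\ell$ gives
\[
-2\log\E\big[e^{-n\|J\|^2/2}\,\big|\,H\big]\le ntr+\E\Big[\log\det\Big(\eI+\sum_\ell\vartheta_\ell\Gamma_\ell\otimes S_{\ell+1}\Big)\,\Big|\,H\Big]\le r(n+\Phi).
\]
For the last step, conjugate all $\Gamma_\ell$ by one independent Haar matrix, which makes their means equal to $\eI_r$, and use concavity of $\log\det$. Now write $\av{1_{\mathcal A}}=\E[1_{\mathcal A}\CL_Y]/\E[\CL_Y]$. Use independence of $T$ and $H$ in the numerator, and Jensen's inequality for $\av\cdot''$ in the denominator. This proves \eqref{decouple}.

{\bf Step 2.} We show that $\E\av\Phi''\le4D$. Let $\alpha_\ell=\sum_{j<\ell}\vartheta_j$ and $\Omega_\ell=\eI+\sum_{j\ge\ell}\vartheta_jS_{j+1}+\alpha_\ell S_\ell$. Then $\Omega_{L+1}=2\eI$, $\log\det\Omega_1=\Phi$ and $\Omega_\ell-\Omega_{\ell+1}=\alpha_\ell(S_\ell-S_{\ell+1})$. By concavity,
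\[
\log\det\Omega_\ell-\log\det\Omega_{\ell+1}\le\tr\big[\Pi_\ell(H_\ell H_\ell^\top-\eI)\big],\qquad\Pi_\ell=\alpha_\ell A_{\ell+1}''^\top\Omega_{\ell+1}^{-1}A''_{\ell+1}.
\]
The matrix $\Pi_\ell$ depends only on $H_L,\dots,H_{\ell+1}$, has rank at most $D$, and satisfies $0\preceq\Pi_\ell\preceq\eI$. Let $p=\bN/4\le N_\ell/4$. Since $-\log(1-y)\le y+y^2$ on $[0,\frac12]$, the conditional prior mean of the exponential of $p$ times this trace is at most $e^{2p^2D/N_\ell}$. Hence $\E e^{p\Phi}\le2^{pD}e^{pD/2}$ under the prior.

For every $Z_2$, the prior mean of $\CL_{Z_2}(Q'')$ is at least $e^{-n\E\tr Q''/2}\ge e^{-2pD}$. For every $Q''$, its mean over $Z_2$ is one. Therefore $\E\av{e^{p\Phi}}''\le e^{4pD}$, and Jensen's inequality gives the claim.

{\bf Step 3.} Let $k=\lceil r/48\rceil$ and $\mathcal A=\{\cnt_{Q_{[r]}}(1/48)\ge k\}$. This event depends only on $T$, and $\PP(\mathcal A)\le e^{2kD-k\Lambda(v)/2}$ by Lemma~\ref{tail}. With probability at least $\frac12$ we have both $\|Z\|_\op^2\le16n$ and $\av\Phi''\le16D$. In that case $\|Y\|_\op\le2\sigma$, and \eqref{decouple} gives
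\[
\av{1_{\mathcal A}}\le e^{r(3\sigma^2-\Lambda(v)/96)}\le e^{-16}\le1/48 .
\]
Outside $\mathcal A$ we have $\tr B_{[r]}\le r/24$, because $B\preceq Q$ and $B\preceq\eI$. So $\tr\av B_{[r]}\le r/16$. The first $r$ rows of $\hat W$ then have squared norm at most $r\sigma^2/4$, whence $\|\hat W-W_*\|^2\ge r\sigma^2/4$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{lower}]
{\bf Step 1.} We recall why every estimator has worst-case risk at least $crn$. Let $\mathcal K\subset\CM_r$ be the convex set of matrices supported on the first $r$ rows, with operator norm at most $\sqrt n$. We may project the estimator onto $\mathcal K$. Give these rows independent $\mathcal N(0,\varepsilon^2)$ entries. The Bayes risk is at least $rn\varepsilon^2/(1+\varepsilon^2)$. Teachers outside $\mathcal K$ contribute at most $4r\E\|W_*\|_\op^4/n\le Crn\varepsilon^4$. A small constant $\varepsilon$ gives the claim.

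{\bf Step 2.} Write the minimum in \eqref{rate} as $rm$, so that $rm\le nD$. By Step 1 we may assume $m\ge C_0n$ for a large constant $C_0$, and in particular $r<D$. Define $v_0$ by $nD/v_0^2=rm/2$. Then $1<v_0\le\sqrt D$ and $\Lambda(v_0)\ge m/2$.

If $\bN<168$, then $\tau>D/168$, and Lemma~\ref{Lam}(b) gives $\Lambda(v_0)\le C\log^2D\le Cn$. This is impossible for large $C_0$, so $\bN\ge168$.

Let $v_1=v_0/\tau_+$. Since $\bN\log^2\tau_+\le D$, Lemma~\ref{Lam}(b) gives $m/2\le C(\Lambda(v_1)+D)$. For large $C_0$ it follows that $\Lambda(v_1)\ge c_1m\ge6144\,n$, with $c_1\le1$ universal. Thus $v_1>1$, and $\bN/n\ge1/v_1$ by Lemma~\ref{Lam}(a).

If $t\ge1/(192v_1)$, Lemma~\ref{null} gives $\CE_t(0)\ge cnD/v_0^2\ge crm$. Otherwise apply Lemma~\ref{spike} with $\sigma^2=c_1m/384\le nD/r$. It provides a teacher in $\CM_r$ with risk at least $crm$.
\end{proof}

\subsection{Proof of the upper bound}

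Let $Y_r$ be the best rank-$r$ approximation of $Y$. If $\rank W_*\le r$, then $\sigma_i\le\|Z\|_\op$ for $i>r$, and so $\|Y_r-W_*\|^2\le8r\|Z\|_\op^2$. Also $\|\hat W-Y_r\|^2\le\sum_{i\le r}b_i^2+\|Z\|_\op^2\av{\tr B^2}$. Together with \ref{Pnorm}, this gives
\begin{equation}\label{split}
\CE_t(W_*)\le C\Big(rn+n\,\E\av{\tr B^2}+\E\sum_{i\le r}b_i^2\Big).
\end{equation}
We first bound the middle term, uniformly in the size of the teacher.

\begin{lemma}\label{bulk}
Let $v\ge1$ and $w\ge2$ satisfy $\Lambda(w)\ge28D$ and $\Lambda(vw)\ge28n$, and let $t\le1/(4vw)$. If $\rank W_*\le r$, then $\E\av{\tr B^2}\le C(r+D/v^2)$.
\end{lemma}

\begin{proof}
We may assume that $r<D$ and, by invariance, that $W_*$ is supported on the first $r$ rows. Split $Y=\binom{Y_1}{Z_2}$ and $W=\binom{W_1}{W_2}$. By \ref{Ptri}, $W_1=\sqrt t\,TG'$ and $W_2=\sqrt t\,(MG'+A_1''G'')$. Let $q_j$ be the eigenvalues of $Q''$, and put $\varphi=\frac n2\sum_j\min(q_j,1)^2$. By \eqref{block} and Weyl's inequality, $\tr B^2\le r+2\varphi/n$.

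{\bf Step 1.} Let $\Pi$ be the projection onto the row space of $G'$. Let $\nu$ be the prior reweighted by $\exp(-\frac12\|W_1-Y_1\|^2-\frac12\|W_2\Pi\|^2)$. This measure does not depend on $Z_2$.

With all other variables fixed, $W_2\Pi$ is a homogeneous linear function of $(H_\ell,K_\ell,\dots,K_L)$. Under $\nu$ these matrices are therefore conditionally centred Gaussian, with covariance at most the prior one. So Lemma~\ref{tail} applies to $A''_1$ under $\nu$, and $\E_\nu\tr Q''\le D$.

For $1/v\le y\le1$, Lemma~\ref{Lam}(c) gives $\Lambda(yvw)\ge\max(28D,4ny)\ge14D+2ny$. Hence
\[
\nu\big(\cnt_{Q''}(y)\ge k\big)\le e^{-k(ny+1)},\qquad\E_\nu e^{ny\,\cnt_{Q''}(y)}\le2 .
\]
Since $\varphi\le nD/(2v^2)+\int_{1/v}^1ny\,\cnt_{Q''}(y)\,dy$, Jensen's inequality yields
\begin{equation}\label{expphi}
\E_\nu\varphi\le\log\E_\nu e^\varphi\le nD/(2v^2)+1 .
\end{equation}
For $y\ge1$ we have $\E_\nu\cnt_{Q''}(y)\le\min(e^{-n},D/y)\le y^{-1/2}$. The function $g(y)=\log(1+y)-y/(1+y)$ satisfies $0\le g'(y)\le\min(y,1/y)$. Therefore
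\begin{equation}\label{trg}
\E_\nu\tr g(Q'')\le\E_\nu\varphi/n+2 .
\end{equation}

{\bf Step 2.} Let $\omega$ collect $G'$, the $T_\ell$ and the $H_\ell$. Under $\nu$ and given $\omega$, the matrices $W_2\Pi$ and $W_2(\eI-\Pi)$ are independent. The first is centred Gaussian with covariance at most $\eI$, and the second has its conditional prior law. Integrating out both, we find that the posterior of $\omega$ is $\nu$ reweighted by $\chi\CL'$, where
\[
1\le\chi\le e^{r\|Z\|_\op^2/2},\qquad\CL'=\det(\eI+Q'')^{-\frac{n-r}2}\,e^{\frac12\tr[Q''(\eI+Q'')^{-1}Z_2(\eI-\Pi)Z_2^\top]} .
\]
Consequently
\[
\av\varphi\le\log\av{e^\varphi}\le\tfrac r2\|Z\|_\op^2+\log\E_\nu[e^\varphi\CL']-\E_\nu\log\CL' .
\]
For fixed $\omega$, the mean of $\CL'$ over $Z_2$ is one, and the mean of $-\log\CL'$ is $\frac{n-r}2\tr g(Q'')$. Average over the noise, and use Jensen's inequality, \eqref{expphi} and \eqref{trg}. This gives $\E\av\varphi\le C(rn+nD/v^2)$.
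\end{proof}

We bound the last term of \eqref{split} in two ways. The first is sharp at small effective depth.

\begin{lemma}\label{shallow}
Let $N_\ell\ge4D$, $\bN\ge1$ and $t\le\frac12$. Put $m=n+D\tau+\Lambda(1/t)$. Then $b_i^2\le Cm$ for every $Y$ and every $i$.
\end{lemma}

\begin{proof}
By symmetry we may take $Y$ diagonal, with the singular value $\sigma$ under consideration in the last row. Let $b$ be its shrinkage, and let $x^0$ be $x$ with the last coordinate set to zero. Concavity gives $\sigma b\le h(x)-h(x^0)$.

Use the full triangular form. Condition the prior on the first $D-1$ rows of $G'$ and of every $T_\ell$. This fixes the first $D-1$ rows of $W$. Let $z_\ell=T_{\ell,DD}^2\sim\chi^2_{d_\ell}/N_\ell$, where $d_\ell=N_\ell-D+1$, and let $\zeta=\prod_\ell z_\ell$. Given $z$, the last row $\mathbf w$ of $W$ is centred Gaussian with covariance
\[
t\zeta\,\eI+\Gamma(z),\qquad\Gamma(z)=\sum_\ell z_{\ell+1}\cdots z_L\,\Gamma_\ell .
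\]
The matrices $\Gamma_\ell\succeq0$ are fixed by the conditioning, and their ranges lie in the span of the first $D-1$ rows of $G'$. Put $\Delta(z)=\det(\eI+\Gamma(z))$. For $\|\mathbf y\|=\sigma$,
\begin{equation}\label{row}
\E[e^{-\|\mathbf w\|^2/2}|z]\le\Delta(z)^{-\frac12},\qquad\E[e^{-\|\mathbf w-\mathbf y\|^2/2}|z]\ge\Delta(z)^{-\frac12}(1+t\zeta)^{-\frac n2}e^{-\frac{\sigma^2}{2t\zeta}} .
\end{equation}

By Cauchy--Binet, $\Delta$ is a polynomial with nonnegative coefficients, of degree at most $D$ in each variable. Let $\Delta_1=\Delta(1,\dots,1)$. The weighted arithmetic-geometric mean inequality gives $\Delta(z)\ge\Delta_1\prod_\ell z_\ell^{p_\ell}$ for some $p_\ell\in[0,D]$ that do not depend on $z$. Moreover,
\[
\E z_\ell^{-D}=\prod_{j=1}^D\frac{N_\ell}{d_\ell-2j}\le e^{12D^2/N_\ell}.
\]
By H\"older's inequality, the first quantity in \eqref{row} has mean at most $\Delta_1^{-1/2}e^{6D\tau}$.

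For the second quantity, fix $q\ge1$, put $v=q/t$, and raise each $z_\ell$ to the level $u_\ell$ that is optimal for $\Lambda(v)$. By Lemma~\ref{Lam}(b), this costs $2\KL\le C(\Lambda(v)+D\tau)$. Under the raised law, concavity of $\log\det$ gives $\E\log\Delta(z)\le\log\Delta(u)\le\log\Delta_1+D\log v$. By Lemma~\ref{Lam}(a), $D\log v\le\Lambda(v)+D\tau$. Also $\E[t\zeta]=q$ and $\E[1/(t\zeta)]\le e^4/q$.

Apply \ref{Pgibbs}. The factor $\Delta_1$ cancels in the ratio of the two means, so the bound on this ratio does not depend on the conditioning. With Lemma~\ref{Lam}(c) we obtain
\[
h(x)-h(x^0)\le C\big(\Lambda(q/t)+D\tau+nq+\sigma^2/q\big)\le C(qm+\sigma^2/q).
\]
If $\sigma^2\ge m$, take $q=\sigma/\sqrt m$. Otherwise use $b\le\sigma$.
\end{proof}

The second bound removes the term $D\tau$ at large effective depth.

\begin{lemma}\label{deep}
Let $N_\ell\ge4D$, $\gamma\ge D/r$ and $\kappa=\log(e\gamma)$, and assume $\kappa\le\tau\le D/r$. Define $w$ by $\Lambda(w)=28n$, and let $1/t=4\gamma w(1+\tau)^2$. Then
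\[
\sup_{\CM_r}\CE_t\le Cr(n+\bN\kappa^2).
\]
\end{lemma}

\begin{proof}
Here $r\le\bN\le D$, so $w\ge28$ by Lemma~\ref{Lam}(a). Lemma~\ref{bulk} with $v=\gamma$ bounds the middle term of \eqref{split} by $Crn$. Since $\sum_{i\le r}b_i^2\le2nD+2r\|Z\|_\op^2$, the event $\|Z\|_\op^2>16n$ contributes at most $Crn$ to the last term.

Outside this event, $x_i\le16n$ for $i>r$, and $q_i:=\max(1,x_i/n)\le25D/r$ for $i\le r$. Let $x'$ be $x$ with its first $r$ coordinates halved, and let $s=\sum_{i>r}x_i$. Concavity gives
\[
\sum_{i\le r}b_i^2\le\sum_{i\le r}x_i\,\partial_ih(x)\le2\big(h(x)-h(x')\big).
\]
Since $r\log q_i\le CD$, it suffices to prove
\begin{align}
h(x')&\ge s+(n+D-r)\sum_{i\le r}\log q_i-Crn,\label{hlow}\\
h(x)&\le s+(n+D)\sum_{i\le r}\log q_i+Cr(n+\bN\kappa^2).\label{hup}
\end{align}

{\bf Step 1: proof of \eqref{hlow}.} Let $p=n+D-r$. Since $R\preceq\eI$, we have $\det R\le\det R_{[r]}\le\prod_{i\le r}R_{ii}$. Also $y^{p/2}e^{-x_iy/4}\le(2/q_i)^{p/2}$ for $0<y\le1$. Hence
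\[
\det(R)^{n/2}e^{-\frac12\sum_ix'_iR_{ii}}\le\frac{\det(R)^{r/2}}{\det(R_{[r]})^{D/2}}\;e^{-s/2+8n\tr B}\prod_{i\le r}(2/q_i)^{p/2}.
\]
By \ref{Pacg}, the fraction has conditional mean one given the spectrum of $Q$. Furthermore $\tr B\le r+\cnt_Q(1/\gamma)$, and Lemma~\ref{tail} gives $\PP(\cnt_Q(1/\gamma)\ge k)\le e^{-12kn}$. Thus $\E e^{8n\tr B}\le2e^{8rn}$, which proves \eqref{hlow}.

{\bf Step 2: a trial measure for \eqref{hup}.} Use the full triangular form. Write $T_\ell e_i=a_{\ell i}e_i+g_{\ell i}$, where $g_{\ell i}$ is supported on the indices larger than $i$. Then
\begin{equation}\label{unroll}
T_L\cdots T_\ell e_i=a_{\ell i}\cdots a_{Li}\,e_i+\sum_{k\ge\ell}a_{\ell i}\cdots a_{k-1,i}\,T_L\cdots T_{k+1}g_{ki}.
\end{equation}
In the sum, $T_L\cdots T_{k+1}$ enters only through columns of index larger than $i$. Write $\sqrt t\,Te_i=\rho_i(e_i+\xi_i)$, with $\rho_i=\sqrt t\prod_\ell a_{\ell i}$ and $\xi_i\perp e_i$. We have
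\[
R_{ii}=\min_{\mathbf z}\big\{\|e_i-\sqrt t\,T\mathbf z\|^2+\|\mathbf z\|^2\big\}\le\|\xi_i\|^2+\rho_i^{-2}.
\]
Use this for $i\le r$, use $R_{ii}\le1$ for $i>r$, and apply Hadamard's inequality to $\eI+tT^\top T$. We obtain $h(x)\le s-2\log\E e^{-\mathcal H/2}$, where
\[
\mathcal H=nt\sum_{j>r}\|Te_j\|^2+\sum_{i\le r}\Big[\frac{x_i}{\rho_i^2}+n\log(1+\rho_i^2)+(x_i+n)\|\xi_i\|^2\Big].
\]

Let $\tau_\ell=\sum_{k\ge\ell}D/N_k$. By telescoping,
\begin{equation}\label{tele}
\sum_\ell\frac{D/N_\ell}{(1+\tau_\ell)(1+\tau_{\ell+1})}\le1 .
\end{equation}
Let $u^0_\ell$ be optimal for $\Lambda(w)$. For $i\le r$ put
\[
u_{\ell i}=u_\ell^0\,(4\gamma q_i)^{\bN/N_\ell}\Big(\frac{1+\tau_\ell}{1+\tau_{\ell+1}}\Big)^2,\qquad U_{\ell i}=\prod_{k\ge\ell}u_{ki}.
\]
Then $tU_{1i}=q_i$ and $U_{\ell i}\ge(1+\tau_\ell)^2$, and $U_{\ell i}$ is nonincreasing in both indices.

We define a law $\mu$ by generating the columns in the order $D,D-1,\dots,1$, in all layers at once. Columns $j>r$ keep their prior law. For $i\le r$, first raise each $a_{\ell i}^2$ to level $u_{\ell i}$, independently of everything generated so far. Then draw $(g_{\ell i})_\ell$ from its prior reweighted by $e^{-(x_i+n)\|\xi_i\|^2/2}$. Since $\xi_i$ is linear in $(g_{\ell i})_\ell$, this conditional law is centred Gaussian with covariance at most the prior one. Let $\Sigma_i$ be the conditional covariance of $\xi_i$ before the reweighting.

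{\bf Step 3: we have $\E_\mu\tr\Sigma_i\le C$.} Let
\[
c_{\ell j}=\E_\mu\|T_L\cdots T_\ell e_j\|^2,\qquad m_{\ell i}=\sum_{k\ge\ell}\frac1{N_kU_{ki}}\sum_{j>i}c_{k+1,j}.
\]
By \eqref{unroll} and \ref{Pgibbs}, $c_{\ell i}\le U_{\ell i}(1+m_{\ell i})$ and $\E_\mu\tr\Sigma_i\le e^{4/\bN}m_{1i}$ for $i\le r$. The other columns satisfy $\sum_{j>r}c_{\ell j}\le D$. Put $y_\ell=1+\max_{i\le r}m_{\ell i}$. Monotonicity of $U$ and \eqref{tele} give
\[
y_\ell\le2+\sum_{k\ge\ell}\frac r{N_k}\,y_{k+1}.
\]
By downward induction, $y_\ell\le2\prod_{k\ge\ell}(1+r/N_k)\le2e$. This proves the claim.

{\bf Step 4: proof of \eqref{hup}.} We evaluate $\E_\mu\mathcal H+2\KL$ in \ref{Pgibbs}. The first sum in $\mathcal H$ has mean at most $ntD\le rn$. Each $i\le r$ makes three contributions.

First, $\E_\mu[x_i/\rho_i^2+n\log(1+\rho_i^2)]\le n\log q_i+Cn$.

Second, the mean of $(x_i+n)\|\xi_i\|^2$ and twice the relative entropy of the reweighting add up to
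\[
\E_\mu\log\det\big(\eI+(x_i+n)\Sigma_i\big)\le D\log(1+Cq_in/D)\le D\log q_i+Cn .
\]

Third, we pay for raising the diagonal. With $d=N_\ell-i+1$,
\[
0\le\log\frac{u_{\ell i}N_\ell}{u_\ell^0\,d}\le\frac{5\kappa\bN}{N_\ell}+\frac{2D}{N_\ell(1+\tau_{\ell+1})}+\frac{2r}{N_\ell}\le C,
\]
where the last bound uses $\kappa\le\tau$. By Lemma~\ref{Lam}(b) and \eqref{tele}, the cost summed over $\ell$ is at most $C(\Lambda(w)+\bN\kappa^2+D+r^2/\bN)\le C(n+\bN\kappa^2)$.

Summing over $i$ gives \eqref{hup}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{upper}]
The hypothesis says that $\tau\le D/r$. Let $\kappa=\log(eD/r)$. If $\log v\ge\kappa/4$, then $r\Lambda(v)\ge rD\kappa^2/(32\tau)$. Otherwise $nD/v^2\ge rn\kappa/2$. Hence
\begin{equation}\label{Rlow}
\CR\ge c\,rD\min(\kappa,\kappa^2/\tau).
\end{equation}
If $\tau\ge\kappa$, the result follows from \eqref{Rlow} and Lemma~\ref{deep} with $\gamma=D/r$.

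Now let $\tau\le\kappa$, so that $rD\tau\le C\CR$. Since $\|\hat W\|\le\|Y\|$, we always have $\CE_t\le CnD$ on $\CM_r$. So we may assume $\CR<nD/4$, and then the minimizer $v$ in \eqref{rate} exceeds $2$. Increase $v$ if necessary until $\Lambda(v)\ge28n$. We still have $nD/v^2+r\Lambda(v)\le C\CR$.

Set $w=e^{8\sqrt{\tau_+}}$ and $t=1/(4vw)$. Lemma~\ref{Lam}(a) gives $\Lambda(w)\ge32D$ and $\bN\le C\Lambda(v)$. By Lemma~\ref{Lam}(b),
\[
\Lambda(1/t)\le C(\Lambda(v)+\bN+D)\le C\Lambda(v).
\]
Insert Lemmas~\ref{bulk} and~\ref{shallow} into \eqref{split} to conclude.
\end{proof}

\subsection{Proofs of the explicit rates and of the mean-field bound}

\begin{proof}[Proof of Proposition~\ref{rates}]
For equal widths, the substitution $v=z^L$ turns the minimum in \eqref{rate} into
\begin{equation}\label{scalar}
rN\min_{z\ge1}\big\{u^{2L+1}z^{-2L}+L\psi(z)\big\},\qquad u=\Big(\frac{nD}{rN}\Big)^{\frac1{2L+1}}.
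\end{equation}

(i) Taking $z=\max(1,u)$ bounds the minimum over $z$ by $(L+1)\min(u,u^{2L+1})$. Conversely, for $z\le2\max(1,u)$ the first term is at least $4^{-L}\min(u,u^{2L+1})$, and for larger $z$ we have $\psi(z)\ge z/7\ge u/7$. This identifies the order of $\CR$, and Propositions~\ref{lower} and~\ref{upper} apply when $rL\le N$. When $rL>N$ we have $rn\ge nD/L$, and the bound $\CE_t\le CnD$ replaces Proposition~\ref{upper}.

(ii) The rate $\CR$ increases with the widths, and it grows by at most a factor four from $N=D$ to $N=4D$. So it suffices to evaluate \eqref{scalar} at $N=D$, where $u=(D/r)^{1/(2L+1)}\ge1$. The choice $z=u$ gives $u+L\psi(u)\le C(1+L\psi(u))$. For the converse, let $\delta=\min(1,\frac12\log u)$. If $z\ge ue^{-\delta}$, then $\psi(z)\ge c\psi(u)$. Otherwise the first term is at least $ue^{2L\delta}\ge2Lu\delta\ge L\psi(u)$.

(iii) Here $\tau=\lceil\log^2(eD)\rceil$. Apply Lemma~\ref{deep} with $\gamma=D$. The resulting $t$ does not depend on $r$, and $\bN\kappa^2\le D$.
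\end{proof}

\begin{proof}[Proof of Proposition~\ref{mf}]
Write $Q=tQ_1$ with $t=1/D$, where $Q_1$ is the normalized Wishart matrix of the hidden layer. Given $Q_1$, the posterior mean of $W/\sqrt N$ is again $BY$. Up to normalization and a factor that does not depend on $N$, the posterior density of $Q_1$ is
\[
\exp\Big\{-\frac N2\Big[\tr\psi(Q_1)+\frac{\beta'}\beta\tr(RYY^\top)\Big]\Big\}.
\]
The bracket is strictly convex, and diverges at infinity and at the boundary of the positive definite cone. By Laplace's method the posterior concentrates at its unique minimizer. Since $B$ is bounded and continuous, $\av B$ converges to its value there.

By invariance under sign changes, the minimizer is diagonal in the left singular basis of $Y$, say with entries $u_i$. Then $\eta_i=tu_i/(1+tu_i)$ and $b_i=\sigma_i/(1+tu_i)$, and stationarity reads
\[
1-\frac1{u_i}=\frac{b_i^2}{32n}.
\]
Thus $b_i^2\le32n$ for all $i$. If $\sigma_i^2\le16n$, then $u_i\le2$ and $\eta_i\le2/D$. On the event $\|Z\|_\op^2\le16n$ we therefore have $\|\hat W^\circ-Y_r\|^2\le32rn+64n$. Outside it, this quantity is at most $32rn+D\|Z\|_\op^2$. The result follows from \ref{Pnorm} and $\|Y_r-W_*\|^2\le8r\|Z\|_\op^2$.
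\end{proof}

\begin{thebibliography}{99}
\bibitem[Alquier(2013)]{Alquier} P. Alquier. Bayesian methods for low-rank matrix estimation: short survey and theoretical study. In \emph{Algorithmic Learning Theory}, 2013.
\bibitem[Aoyagi(2024)]{Aoyagi} M. Aoyagi. Consideration on the learning efficiency of multiple-layered neural networks with linear units. \emph{Neural Networks}, 172, 2024.
\bibitem[Aoyagi and Watanabe(2005)]{AW} M. Aoyagi and S. Watanabe. Stochastic complexities of reduced rank regression in Bayesian estimation. \emph{Neural Networks}, 18, 2005.
\bibitem[Bassetti et~al.(2024)]{BLR} F. Bassetti, L. Ladelli, and P. Rotondo. Proportional infinite-width infinite-depth limit for deep linear neural networks. arXiv:2411.15267, 2024.
\bibitem[Bassetti et~al.(2025)]{BGIPR} F. Bassetti, M. Gherardi, A. Ingrosso, M. Pastore, and P. Rotondo. Feature learning in finite-width Bayesian deep linear networks with multiple outputs and convolutional layers. \emph{Journal of Machine Learning Research}, 26, 2025. arXiv:2406.03260.
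\bibitem[Cand\`es and Plan(2011)]{CP} E. J. Cand\`es and Y. Plan. Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements. \emph{IEEE Transactions on Information Theory}, 57, 2011.
\bibitem[Castillo et~al.(2015)]{CSV} I. Castillo, J. Schmidt-Hieber, and A. van der Vaart. Bayesian linear regression with sparse priors. \emph{Annals of Statistics}, 43, 2015.
\bibitem[Chikuse(1990)]{Chikuse} Y. Chikuse. The matrix angular central Gaussian distribution. \emph{Journal of Multivariate Analysis}, 33, 1990.
\bibitem[Coulson and Wells(2026)]{CW} D. A. Coulson and M. T. Wells. Minimaxity and admissibility of Bayesian neural networks. arXiv:2604.04673, 2026.
\bibitem[Davidson and Szarek(2001)]{DS} K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, volume 1, 2001.
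\bibitem[Hanin and Jiang(2026)]{HJ} B. Hanin and T. Jiang. Bayesian inference with shaped deep non-linear MLPs. arXiv:2605.30860, 2026.
\bibitem[Hanin and Zlokapa(2023)]{HZ} B. Hanin and A. Zlokapa. Bayesian interpolation with deep linear networks. \emph{Proceedings of the National Academy of Sciences}, 120:e2301345120, 2023.
\bibitem[Li and Sompolinsky(2021)]{LS} Q. Li and H. Sompolinsky. Statistical mechanics of deep linear neural networks: the backpropagating kernel renormalization. \emph{Physical Review X}, 11, 2021.
\bibitem[Newman(1986)]{Newman} C. M. Newman. The distribution of Lyapunov exponents: exact results for random matrices. \emph{Communications in Mathematical Physics}, 103, 1986.
\bibitem[Pacelli et~al.(2023)]{Pacelli} R. Pacelli, S. Ariosto, M. Pastore, F. Ginelli, M. Gherardi, and P. Rotondo. A statistical mechanics framework for Bayesian deep neural networks beyond the infinite-width limit. \emph{Nature Machine Intelligence}, 5, 2023.
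\bibitem[Papagiannouli et~al.(2026)]{PTZ} K. Papagiannouli, D. Trevisan, and G. P. Zitto. Beyond NNGP: large deviations and feature learning in Bayesian neural networks. arXiv:2602.22925, 2026.
\bibitem[Wenzel et~al.(2020)]{Wenzel} F. Wenzel et al. How good is the Bayes posterior in deep neural networks really? In \emph{International Conference on Machine Learning}, 2020.
\bibitem[Zavatone-Veth and Pehlevan(2021)]{ZP} J. A. Zavatone-Veth and C. Pehlevan. Depth induces scale-averaging in overparameterized linear Bayesian neural networks. arXiv:2111.11954, 2021.
\end{thebibliography}

\end{document}
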